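\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\faw}{\mathrm{faw}}
\newcommand{\bwh}{\mathrm{bwh}}
\newcommand{\ARS}{\mathrm{ARS}}
\newcommand{\Ret}{\textbf{Retaliate}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1:}}

\title{One Threat Is Enough: A Short Equilibrium Proof for\\
Amended Retaliation Strategies of Two Mining Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mining pools can profit from block withholding (BWH) and fork after withholding (FAW) attacks on one another. Kwon, Kim, Yi, and Kim proposed Adaptive Retaliation Strategies (ARS) to deter both. Their main theorem says that ARS is subgame perfect once the discount factor reaches a threshold that is below 1 and monotone in the parameters. We show that this statement is false as printed, so no proof of it exists. We then amend the sets from which ARS chooses a retaliation and give a short proof of every clause for the amended strategies, with an explicit threshold. The proof covers pool sizes $\alpha_1<1/2$ and $\alpha_2\le 1/2$; for $\alpha_1=1/2$, no choice of retaliation satisfies all the clauses. It rests on two elementary estimates for a single BWH attack, whose power is $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$, and uses no numerical evidence.
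\end{abstract}

\section{Introduction}

In proof-of-work cryptocurrencies, most miners work in \emph{pools} and share their rewards. An open pool can be infiltrated by a competitor, which draws a share of the rewards while withholding the blocks it finds. Both the BWH attack~\cite{rosenfeld,eyal} and the FAW attack~\cite{faw} work in this way, and both are profitable against a pool that does not respond.

Kwon et al.~\cite{ars} studied two pools that interact repeatedly and introduced strategies $\ARS_K$, $K\in[0,1)$, which answer a deviation with one stage of retaliation. For pool sizes $\alpha_1,\alpha_2\le1/2$ and discount factor $\delta$, their main result~\cite[Theorem~4.2]{ars} asserts that some function $F_K(\alpha_1,\alpha_2)$ has three properties.
\begin{itemize}
\item[(C1)] If $\delta\ge F_K$, then $(\ARS_K,\ARS_K)$ is a subgame perfect Nash equilibrium.
\item[(C2)] $F_K<1$, and for fixed $\alpha_1$ it increases with $K$ and with $|\alpha_1-\alpha_2|$.
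\item[(C3)] If $\delta\ge F_{\max(K,K')}$, then $(\ARS_K,\ARS_{K'})$ is a Nash equilibrium.
\end{itemize}
Their argument separates four kinds of subgame, obtains the threshold by compactness, and studies how it varies. The essential fact, that a strong enough retaliation always exists, is read from numerical plots. \emph{Our aim is a short argument that can be checked entirely by hand.}

\head{What cannot be proved}
We do not prove the printed statement, because it is false (Proposition~\ref{prop:false}). For the original ARS, (C1) and (C2) contradict each other at every $K$ and $\alpha_1$. In addition, a strong enough retaliation can fail to exist when both sizes are close to $1/2$.

\head{What we prove}
We keep the game, the four states of ARS, and its rule for selecting a retaliation from a set of candidates. We amend only the candidate sets: a retaliation must exceed the deviator's gain by a margin, which may be arbitrarily small, and it must not invite a deviation that is too large to punish. Then (C1)--(C3) hold for all $\alpha_1<1/2$ and $\alpha_2\le1/2$ (Theorem~\ref{thm:main}). The second amendment can be dropped whenever the strategy is well defined without it, which is so if both sizes are at most $1/3$ (Proposition~\ref{prop:third}).

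\head{The proof}
One inequality treats all subgames together, and one explicit BWH attack shows that a retaliation always exists. The whole proof is in Appendices~\ref{app:main} and~\ref{app:lemma}. Its only outside ingredient is the one-deviation principle.

\section{Background}

A pool pays its miners in proportion to the partial proofs-of-work they submit. An attacking pool sends some of its power, the \emph{infiltration power}, to mine in the victim pool.

\head{Block withholding}
The infiltrating miners submit partial proofs and discard every block they find. They are paid without adding to the victim's revenue.

\head{Fork after withholding}
The infiltrating miners keep a block until a miner outside both pools publishes one. They then release it and cause a fork. As in~\cite{ars}, the outside block always loses this fork.

\section{Model and Formulation}

\head{Pools and actions}
The total power is 1, and the pools have sizes $\alpha_1,\alpha_2\in(0,1/2]$. When considering Pool$_i$ and its opponent Pool$_{-i}$, we write
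\[
\alpha=\alpha_i,\qquad \beta=\alpha_{-i},\qquad \gamma=1-\alpha-\beta .
\]
An action $p$ of Pool$_i$ is $\faw(x)$ or $\bwh(x)$, with infiltration power $x\in[0,\alpha]$. An action $q$ of Pool$_{-i}$ is $\faw(y)$ or $\bwh(y)$, with $y\in[0,\beta]$. No-attack is $0=\faw(0)=\bwh(0)$. We always list the action of Pool$_i$ first. Since $i$ is arbitrary, each formula also holds with the pools exchanged.

\head{Repeated game}
At each stage $t=0,1,\dots$, the pools act simultaneously, knowing all earlier actions. Each maximizes the sum of its stage payoffs weighted by $\delta^t$, where $0<\delta<1$. A strategy pair is a \emph{subgame perfect Nash equilibrium} (SPNE) if it is a Nash equilibrium after every history.

\begin{theorem}[One-deviation principle~{\cite[Section~4.2]{ft}}]\label{thm:odp}
In a discounted repeated game with observed actions and bounded stage payoffs, a strategy profile is an SPNE if and only if there is no history at which a player gains by changing its current action and following its strategy afterwards.
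\end{theorem}

\section{Analysis of the Repeated Game}

\subsection{Stage Payoffs}

We use the payoffs of~\cite[Section~4.1]{ars}. They are $U_i=r_i-1$, where the reward densities satisfy
\begin{equation}\label{eq:model}
(\alpha+y)r_i=R_i+xr_{-i},\qquad (\beta+x)r_{-i}=R_{-i}+yr_i .
\end{equation}
The block revenue of Pool$_i$ is $R_i=\frac{\alpha-x}{1-x-y}+\gamma\phi$, where
\[
\phi=\begin{cases}
0 & \text{if $q$ is BWH},\\[2pt]
\frac{y}{(1-x)(1-x-y)} & \text{if $q$ is FAW and $p$ is BWH},\\[4pt]
\frac{y}{1-y}+\frac{xy(2-x-y)}{2(1-x)(1-y)(1-x-y)} & \text{if both are FAW},
\end{cases}
\]
and $R_{-i}$ is defined symmetrically. Let $w$ be the total power that the two pools spend on BWH, and let $\Delta=\alpha\beta+\alpha x+\beta y$. Adding the revenues and solving~\eqref{eq:model} gives
\begin{equation}\label{eq:solve}
S:=R_i+R_{-i}=1-\frac{\gamma}{1-w},\qquad \Delta\, r_{-i}=\alpha R_{-i}+yS .
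\end{equation}
If $\gamma>0$, the payoffs are bounded and continuous in $x$ and $y$. For $p=\bwh(x)$ we have $R_{-i}=\frac{\beta-y}{1-x-y}$, so subtracting $\Delta=\alpha(\beta+x-y)+y(1-\gamma)$ yields
\begin{equation}\label{eq:key}
\Delta\,U_{-i}(\bwh(x),q)=\alpha\,\frac{y(\beta-y)-x(1-\beta-x)}{1-x-y}-\frac{\gamma wy}{1-w}.
\end{equation}
Let $L(p)=-U_{-i}(p,0)$ be the \emph{loss} that $p$ inflicts on a cooperating opponent. When only one pool attacks, \eqref{eq:solve} gives
\begin{align}
L(\faw(x))&=\frac{x(\alpha-x)}{(1-x)(\beta+x)}, &
L(\bwh(x))&=\frac{x(1-\beta-x)}{(1-x)(\beta+x)},\label{eq:loss}\\
U_{-i}(0,\faw(y))&=\frac{\alpha y(\beta-y)}{\beta(1-y)(\alpha+y)}, &
U_{-i}(0,\bwh(y))&=\frac{y(\alpha\beta-(1-\beta)y)}{\beta(1-y)(\alpha+y)}.\label{eq:gain}
\end{align}
Thus $L\ge0$. Against a cooperating opponent and at equal power, BWH inflicts at least as much as FAW and earns at most as much.

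\subsection{ARS and Its Amendment}

\head{Strategy description}
Both pools start in good standing. Later, a pool is in good standing exactly when its last action was the one that $\ARS_K$ prescribed for it. A pool in good standing whose opponent is in bad standing plays the output of a subroutine \Ret. In every other state it plays $0$.

Suppose that $(p,q^*)$ was prescribed and $(p,q)$ was played, with $q\ne q^*$. The deviator's gain and the victim's loss are
\[
g=U_{-i}(p,q)-U_{-i}(p,q^*),\qquad \ell=U_i(p,q^*)-U_i(p,q).
\]
In~\cite{ars}, \Ret{} forms the \emph{infiltration sets}
\[
IP_{\faw}=\{x: g<K\,L(\faw(x))\},\qquad IP_{\bwh}=\{x: g<L(\bwh(x))\}.
\]
It uses FAW if $IP_{\faw}\neq\emptyset$, and BWH otherwise. Within the corresponding set it marks the least power that inflicts a loss of at least $\ell$, if there is one. It also marks the powers nearest to $M^F$ or $M^B$, the maximizer of $U_i(\faw(x),0)$ or $U_i(\bwh(x),0)$, respectively.\footnote{The closed form printed for $M^F$ in~\cite{ars} is negative. We follow the definition given there in words. The proof of Theorem~\ref{thm:main} does not depend on the values of $M^F$ and $M^B$.} The output is the attack with the smallest marked power.

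\begin{proposition}[Failure of the printed statement]\label{prop:false}\mbox{}
\begin{enumerate}
\item[(i)] For the original ARS, any $K$, and any fixed $\alpha_1<1/2$, no function $F_K$ satisfies both (C1) and (C2).
\item[(ii)] If $K\le3/4$ and $\alpha_1<\alpha_2$ are close enough to $1/2$, then at some history both original infiltration sets are empty. Whatever \Ret{} returns there, $(\ARS_K,\ARS_K)$ is not an SPNE for any $\delta$.
\item[(iii)] For $\alpha_1=1/2$, no function $F_K$ satisfies both (C1) and (C2), whatever subroutine replaces \Ret.
\end{enumerate}
\end{proposition}

\noindent The counterexamples are in Appendix~\ref{app:false}.

\head{Amendments}
Let $\alpha_1<1/2$, and fix any $\lambda$, independent of $K$ and $\alpha_2$, with
\begin{equation}\label{eq:lambda}
1-\tfrac18\,\alpha_1(1-2\alpha_1)\le\lambda<1 .
\end{equation}
Our one threat, which is available to both pools, is
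\[
H=\bwh(h),\qquad h=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}.
\]
Let $\Lambda_k$ be the loss that $H$ inflicts on a cooperating Pool$_k$. Call an action profile \emph{safe} if, for $k=1,2$, Pool$_k$ cannot raise its stage payoff by more than $\lambda\Lambda_k$ by changing its own action. Call an action $p$ safe if $(p,0)$ is safe. We change the infiltration sets as follows.
\begin{itemize}
\item[(A1)] \emph{Margin.} Use $IP_{\faw}=\{x: g\le K\,L(\faw(x))\}$ and $IP_{\bwh}=\{x: g\le\lambda\,L(\bwh(x))\}$.
\item[(A2)] \emph{Safety.} In each set, keep only the powers whose attacks are safe.
\end{itemize}

\subsection{Equilibrium Analysis}

\begin{theorem}\label{thm:main}
Let $\alpha_1<1/2$ and $\alpha_2\le1/2$, and let $\lambda$ satisfy~\eqref{eq:lambda}. Under (A1) and (A2), every $\ARS_K$ is defined at every history, and (C1)--(C3) hold with
\[
F_K(\alpha_1,\alpha_2)=1-(1-\lambda)(1-K)(1-|\alpha_1-\alpha_2|).
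\]
In fact, $\delta\ge\max(K,\lambda)$ suffices for subgame perfection. The equilibrium conclusions also hold under (A1) alone whenever the strategies involved are defined at every history.
\end{theorem}

\noindent Appendix~\ref{app:main} derives the theorem from the following lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:safe}
Under the assumptions of Theorem~\ref{thm:main}, the actions $0$ and $H$ are safe for both pools.
\end{lemma}

\section{Discussion}

\subsection{When the Margin Is Enough}

The counterexample in Proposition~\ref{prop:false}(ii) survives (A1), so (A2) cannot always be omitted. It can be omitted for all the real pools considered in~\cite{ars}, the largest of which has size about $1/4$.

\begin{proposition}\label{prop:third}
If $\alpha_1,\alpha_2\le1/3$ and $\lambda$ satisfies~\eqref{eq:lambda}, then under (A1) alone every $\ARS_K$ is defined at every history.
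\end{proposition}

\noindent The proof is in Appendix~\ref{app:third} and is not needed for Theorem~\ref{thm:main}. We do not determine the exact range of sizes for which (A1) suffices.

\subsection{The Threshold}

The substance of Theorem~\ref{thm:main} is the bound $\max(K,\lambda)$, which does not depend on $\alpha_2$. The larger function $F_K$ only makes the monotonicity in (C2) strict, and neither bound is claimed to be optimal. If $\alpha_1=1/2>\alpha_2$, exchanging the names of the pools gives every conclusion except monotonicity in $|\alpha_1-\alpha_2|$.

\section{Related Work}

Rosenfeld~\cite{rosenfeld} described block withholding, and Eyal~\cite{eyal} showed that the two-pool BWH game resembles a prisoner's dilemma. Its equilibria and price of anarchy were studied by Alkalay-Houlihan and Shah~\cite{as} and, in an extended model, by Wang and Chen~\cite{wc}. Chen et al.~\cite{chen} discouraged the attack by changing how pools distribute rewards. The FAW attack is due to Kwon et al.~\cite{faw}.

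The closest work is~\cite{ars}, and we know of no other proof or correction of its main theorem. The game, the strategies, and the plan of applying the one-deviation principle all come from that paper. Good and bad standing go back to Sugden~\cite{sugden} and Boyd~\cite{boyd}. Testing every deviation against one fixed punishment per player is an idea of Abreu~\cite{abreu}, and our induction on safe profiles is a simple form of the self-generation method of Abreu, Pearce, and Stacchetti~\cite{aps}. What we add is the threat $H$, the estimates for it, and the counterexamples.

\section{Conclusion}

The equilibrium theorem for ARS fails as printed. After its infiltration sets are amended, all of its clauses hold for $\alpha_1<1/2$ and $\alpha_2\le1/2$. They follow from the safety of no-attack and of a single BWH attack.

\appendix
\section{Appendix}

Throughout, $\Lambda=\Lambda_{-i}=L(H)$.

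\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\head{A retaliation exists}
We show by induction on the history that the prescribed profile is defined and safe. The profile $(0,0)$ is safe by Lemma~\ref{lem:safe}, and it is prescribed unless exactly one pool has just deviated. Suppose that Pool$_{-i}$ alone deviated from a safe profile. Then $g\le\lambda L(H)$. Since $H$ is safe, $h\in IP_{\bwh}$. Both infiltration sets are compact, because (A1) and (A2) impose weak inequalities between continuous functions of $x$. Hence the set that \Ret{} uses has a point nearest to $M^F$ or $M^B$, and there is an output $p'$. The next prescribed profile $(p',0)$ is safe by (A2).

\head{No deviation pays}
From here on we use only (A1). Let $\delta\ge\max(K,\lambda)$, and consider any history. If both pools comply, they are both in good standing at the next stage, and all later payoffs are $0$. If Pool$_{-i}$ deviates once, it gains $g$ now, loses $L(p')$ at the next stage, and receives $0$ afterwards. By (A1) and $L\ge0$,
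\[
g\le\max(K,\lambda)\,L(p')\le\delta\,L(p').
\]
By Theorem~\ref{thm:odp}, $(\ARS_K,\ARS_K)$ is an SPNE. This gives (C1), because $F_K\ge\max(K,\lambda)$. Property (C2) is immediate from the formula for $F_K$.

For (C3), let $\delta\ge F_{\max(K,K')}$. By (C1), no strategy of either pool earns more than $0$ against $\ARS_K$ or against $\ARS_{K'}$. Under $(\ARS_K,\ARS_{K'})$ no attack occurs, so both pools earn $0$. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:lemma}

Put $d=1-2\beta\ge0$ and $\varepsilon=(d+\alpha\gamma)/4$. Then $\varepsilon\ge\alpha_1(1-2\alpha_1)/8\ge1-\lambda$: use $\gamma\ge\frac12-\alpha$ if $\alpha_1=\alpha$, and the term $d$ if $\alpha_1=\beta$. Since $i$ is arbitrary, it suffices to bound the gain of Pool$_{-i}$ at $(H,0)$, $(0,0)$, and $(0,H)$ by $(1-\varepsilon)\Lambda$. As $U_{-i}(H,0)=-\Lambda$, we must show that for every $q$,
\begin{align}
U_{-i}(H,q)&\le-\varepsilon\Lambda,\label{eq:a}\\
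U_{-i}(0,q)-U_{-i}(0,q^*)&\le(1-\varepsilon)\Lambda\qquad\text{for }q^*\in\{0,H\}.\label{eq:b}
\end{align}
We use $h\le(\alpha+\beta)/4$ and, from~\eqref{eq:loss},
\begin{equation}\label{eq:Lam}
\Lambda=\frac{h(1-\beta-h)}{(1-h)(\beta+h)}=\frac{\alpha}{2\alpha+\beta}\Bigl(1-\frac{\beta}{1-h}\Bigr).
\end{equation}

\head{Proof of~\eqref{eq:a}}
Apply~\eqref{eq:key} with $x=h$, $w\ge h$, and $\alpha/h=1+\alpha/\beta$:
\begin{align*}
\frac{(1-h-y)\Delta}{h}\,U_{-i}(H,q)
&\le\Bigl(1+\frac\alpha\beta\Bigr)y(\beta-y)-\alpha(1-\beta-h)-\gamma y+\frac{\gamma y^2}{1-h}\\
&\le(1-2\gamma)\,y(1-y)-2\alpha y^2-\frac\alpha4(1+2d+\gamma)\\
&=-\frac\alpha4(1-4y)^2-d\,y(1-y)-\frac{\alpha d}2-\frac{\alpha\gamma}4\\
&\le-\varepsilon(\alpha+y).
\end{align*}
The second line uses $\alpha/\beta\ge2\alpha$, $1/(1-h)\le2$, and $h\le(1-\gamma)/4$. The third uses $1-2\gamma=2\alpha-d$, and the last uses $\alpha,y\le1/2$. Since $0<(1-h-y)\Delta\le(1-h)(\beta+h)(\alpha+y)$, we obtain
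\[
U_{-i}(H,q)\le-\frac{\varepsilon h}{(1-h)(\beta+h)}\le-\varepsilon\Lambda .
\]

\head{Proof of~\eqref{eq:b}}
Let $D=4\alpha+\beta-\alpha\beta\le4$. The identity
\[
\beta^2(1-y)(\alpha+y)-D\,y(\beta-y)=\alpha(\beta-2y)^2+\beta\gamma y^2
\]
and~\eqref{eq:gain} give $U_{-i}(0,q)\le\alpha\beta/D$. Because $\beta\le1/2$, we have $h\le\alpha/(1+2\alpha)$, so $1-\frac\beta{1-h}\ge\frac{1-\beta}{1+\alpha}$. Also $(2\alpha+\beta)(1+\alpha)=D-2\alpha\gamma$. Thus~\eqref{eq:Lam} gives
\[
\frac{U_{-i}(0,q)}{\Lambda}\le\frac{\beta}{1-\beta}\cdot\frac{D-2\alpha\gamma}{D}\le\frac{\beta-\alpha\beta\gamma/2}{1-\beta}.
\]
Next, \eqref{eq:gain} and $\alpha\beta=h(\alpha+\beta)$ give $-U_{-i}(0,H)=\frac{h(d-\alpha)}{(1-h)(\alpha+2\beta)}$. Hence
\[
\frac{-U_{-i}(0,H)}{\Lambda}=\frac{\beta+h}{\alpha+2\beta}\cdot\frac{d-\alpha}{1-\beta-h}\le\frac58\cdot\frac{d}{1-\beta}.
\]
Here the first factor is bounded using $h\le(\alpha+\beta)/4$, and the second using $h\le\alpha$ and $d\le1-\beta$. The same bound holds for $-U_{-i}(0,0)/\Lambda=0$. Adding the two estimates and using $\beta+d=1-\beta$, we get
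\[
\frac{U_{-i}(0,q)-U_{-i}(0,q^*)}{\Lambda}
\le1-\frac{3d/8+\alpha\beta\gamma/2}{1-\beta}\le1-\varepsilon,
\]
because $3d/8+\alpha\beta\gamma/2=\varepsilon+d(1-2\alpha\gamma)/8\ge\varepsilon$. \qed

\subsection{Counterexamples for Proposition~\ref{prop:false}}\label{app:false}

Take $i=1$, so that $\alpha=\alpha_1$ and the deviator has size $\beta=\alpha_2$.

\head{Part (i)}
At stage 0, let Pool$_2$ play its most profitable FAW attack. By~\eqref{eq:loss} and~\eqref{eq:gain}, $g=(\alpha/\beta)\ell$. If $\beta=\alpha$, symmetry and $\gamma>0$ give
\[
0<g=\ell=\max_xL(\faw(x))<\max_xL(\bwh(x)).
\]
By continuity, for all $\beta>\alpha$ close enough to $\alpha$,
\[
K\max_xL(\faw(x))<g<\ell<\max_xL(\bwh(x)).
\]
So $IP_{\faw}$ is empty, and the first power at which $L(\bwh(x))$ reaches $\ell$ lies in $IP_{\bwh}$ and is marked. The output is no larger, so it inflicts at most $\ell$. The deviation therefore earns at least $g-\delta\ell$, and (C1) forces $F_K(\alpha,\beta)\ge\alpha/\beta$. Letting $\beta\downarrow\alpha$, monotonicity gives $F_K(\alpha,\beta')\ge1$ for every $\beta'>\alpha$, contrary to (C2).

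\head{Part (ii)}
Let $\alpha<\beta$ both tend to $1/2$. Both losses in~\eqref{eq:loss} converge uniformly to
\[
\bar L(x)=\frac{x(1/2-x)}{1/2+x(1/2-x)} .
\]
This function is strictly increasing on $[0,1/4]$, has maximum $\bar L(1/4)=1/9$, and satisfies $\bar L(1/8)=3/35$.

At stage 0, let Pool$_2$ play $\faw(1/8)$. Then $g<\ell$, and both tend to $3/35>K/9$, so $IP_{\faw}$ is eventually empty. The retaliation $\bwh(x)$ inflicts at least $g$, and $x$ is at most the first power that inflicts $\ell$. Hence $x\to1/8$.

At stage 1, let Pool$_2$ play $\faw(1/4)$ instead of $0$. By~\eqref{eq:key}, its stage payoff tends to $1/35$, while complying would give a payoff tending to $-3/35$. Its gain tends to $4/35>1/9$, and so eventually exceeds every loss that Pool$_1$ can inflict. Both infiltration sets are then empty, and this deviation is profitable whatever \Ret{} returns.

The same example works under (A1) alone. Replace $\ell$ by $\max(\ell,g/\lambda)$, and note that~\eqref{eq:lambda} forces $\lambda\to1$.

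\head{Part (iii)}
Let $\alpha=1/2$ and $\beta\uparrow1/2$. The gain from $\faw(1/4)$ at stage 0 tends to $1/9$, and so does the largest loss that Pool$_1$ can inflict. Thus (C1) forces $\liminf F_K(1/2,\beta)\ge1$, which contradicts (C2) as in part~(i). \qed

\subsection{Proof of Proposition~\ref{prop:third}}\label{app:third}

Call an action of Pool$_i$ \emph{moderate} if it is $\faw(x)$ with $x\le\alpha/2$ or $\bwh(x)$ with $x\le h$. We show that a deviation from a safe profile receives a moderate answer, and that moderate actions are safe. The proposition then follows by the induction in Appendix~\ref{app:main}.

\head{The answer is moderate}
By~\eqref{eq:gain} with the pools exchanged, the derivatives of $U_i(\faw(x),0)$ and $U_i(\bwh(x),0)$ have the signs of
\[
\alpha\beta-2\beta x-\gamma x^2\qquad\text{and}\qquad \alpha\beta^2-2(1-\alpha)\beta x-\gamma x^2 .
\]
So $M^F\le\alpha/2$ and $M^B\le\alpha\beta\le h$. Since $U_i(\faw(x),0)=(\beta/\alpha)L(\faw(x))$, a nonempty $IP_{\faw}$ contains $M^F$. Since $h\in IP_{\bwh}$, the points of that set nearest to $M^B$ are at most $h$. In both cases the output exists and is moderate.

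\head{Deviations of the retaliator}
Let $p$ be moderate. By~\eqref{eq:gain}, $U_i(\faw(x),0)\ge0$. The payoff $U_i(\bwh(x),0)$ is the product of the nonnegative increasing function $\frac{x}{\alpha(1-x)(\beta+x)}$ and the decreasing function $\alpha\beta-(1-\alpha)x$, so it decreases once it is negative. Hence $U_i(p,0)\ge\min\{0,U_i(H,0)\}$. By Lemma~\ref{lem:safe}, Pool$_i$ gains at most $\lambda\Lambda_i$ by deviating from $(p,0)$.

\head{Deviations of the opponent}
Use unprimed symbols at $(p,0)$ and primed symbols at $(p,q)$, with $\Delta=\alpha(\beta+x)+\beta y$. From~\eqref{eq:model}, $\Delta r_{-i}=\alpha R_{-i}+y(S-\alpha r_i)$. Subtracting this from $\Delta r'_{-i}=\alpha R'_{-i}+yS'$ and using $S'\le S$ gives
\[
\Delta g\le\alpha\,(yr_i+R'_{-i}-R_{-i}).
\]
Moreover,
\[
R_{-i}-R'_{-i}=\frac{(\alpha-x)y}{(1-x)(1-x-y)}+\gamma\phi'+(S-S').
\]
The last two terms are nonnegative, and one of them is at least $\gamma y/(1-y)$, according to whether $q$ is FAW or BWH. We also have
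\[
r_i\le1+\frac{x(\alpha-x)}{\alpha(1-x)},\qquad
\frac1{(1-x)(1-x-y)}\ge\frac1{(1-x)^2(1-y)}\ge\frac1{1-y}+\frac{2x}{1-x}.
\]
With $s=y/(\beta+x)\in[0,1]$, these bounds combine to
\[
g\le\frac{\alpha s\,\Phi}{\alpha+\beta s},\qquad
\Phi=\frac{\beta+x-y}{1-y}+\frac{x(\alpha-x)(1-2\alpha)}{\alpha(1-x)}.
\]
Now $x,h\le1/6$ and $\beta+x\le1/2$. So the first term of $\Phi$ is at most $\min\{1/2,\,1-s\}$, and the second is at most $\frac{\alpha(1-2\alpha)}{4(1-x)}\le\frac3{80}$. Both $\Phi$ and $2s\Phi$ are therefore at most $23/40$, which gives $(2\alpha+\beta)s\Phi\le\frac{23}{40}(\alpha+\beta s)$. By~\eqref{eq:Lam}, $\Lambda\ge\frac35\cdot\frac\alpha{2\alpha+\beta}$. Consequently
\[
g\le\frac{23}{40}\cdot\frac{\alpha}{2\alpha+\beta}\le\frac{23}{24}\Lambda\le\lambda\Lambda,
\]
since~\eqref{eq:lambda} implies $\lambda\ge63/64$. Thus $p$ is safe. \qed

\end{document}
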